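\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xb}{\bar{x}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Modified Equations under Lipschitz Gradient Noise:\\ Failure of Order Two and the Sharp Rate}
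\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tai and E (2019) state that stochastic gradient descent is approximated by a stochastic modified equation to weak order two in the learning rate $\eta$, provided that the mean objective is smooth and the sample gradients are Lipschitz with a random constant $L$ having moments of all orders. We show that this statement is false, already for a quadratic mean objective and a quadratic test function in the plane. Moreover, no other diffusion with uniformly Lipschitz coefficients restores order two locally uniformly in the initial point. We also determine the correct rate. If $Q$ is the decreasing rearrangement of $L$, the weak error in dimension $d$ is at most a dimension-free constant times $\eta^{3/2}(\int_0^{d\eta\wedge1}Q^2)^{1/2}$. For every $d\ge2$ and every law of $L$ with a finite fourth moment, we prove a lower bound against all such diffusions that matches this up to an additive $\eta^2$. Thus order two is guaranteed exactly when $d=1$ or $L$ is bounded, and the best dimension-free order is $3/2$.
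\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an expectation $f=\E f_\gamma$ over $\R^d$ by the iteration
\begin{align}\label{eq:sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k),
\end{align}
where the $\gamma_k$ are independent copies of $\gamma$ and $\eta$ is the learning rate. Let $\Sigma(x)$ be the covariance matrix of $\nabla f_\gamma(x)$. A widely used continuous model of \eqref{eq:sgd} is the stochastic modified equation (SME)
\begin{align}\label{eq:sme}
dX_t=-\nabla\big(f+\tfrac14\eta|\nabla f|^2\big)(X_t)\,dt+\sqrt\eta\,\Sigma(X_t)^{1/2}\,dW_t,\qquad X_0=x_0.
\end{align}
Theorem 9 of \citet{LTE19} asserts that $\E g(x_k)-\E g(X_{k\eta})=\Oc(\eta^2)$ on bounded time intervals, for smooth $g$. That theorem asks remarkably little of the noise. The mean objective has four weak derivatives, but $\nabla f_\gamma$ is only required to be Lipschitz, with a random constant $L$ whose moments are finite. The dependence of the error on $d$ and on the Lipschitz constants is left undetermined (Remark 12 there).

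In this paper we find what accuracy is possible under this hypothesis. Write $L=Q(U)$ in law, with $Q$ nonincreasing and $U$ uniform on $(0,1)$, and set
\begin{align}\label{eq:omega}
\omega(u):=\Big(\int_0^{u\wedge1}Q(v)^2\,dv\Big)^{1/2}.
\end{align}
We prove three results.
\begin{enumerate}
\item The weak error of \eqref{eq:sme} is at most $C\eta^{3/2}\omega(d\eta)$, with $C$ independent of $d$ (Thm.~\ref{thm:upper}). The matrix $\Sigma$ need be neither differentiable nor invertible.
\item For each $d\ge2$, each $\eta$ and each law of $L$, there is a problem on which every diffusion with uniformly Lipschitz coefficients has error at least $c\eta^{3/2}\omega(d\eta)-\eta^2$ from some initial point in a fixed ball (Thm.~\ref{thm:lower}).
\item For each unbounded $L$ there is a single problem in the plane on which the upper bound is attained along a sequence $\eta\to0$, up to an arbitrarily slowly vanishing factor (Thm.~\ref{thm:fixed}). For \eqref{eq:sme} one initial point and one test function suffice, which disproves Theorem 9 of \citet{LTE19}.
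\end{enumerate}
For $d\eta\ge1/2$ the rate is $\eta^{3/2}$. For $d\eta\le1/2$, some cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
Tail of $L$ & bounded & Gaussian & exponential & $t^{-p}$, $p>4$\\\hline
Rate & $\eta^2\sqrt d$ & $\eta^2\sqrt{d\log\frac1{d\eta}}$ & $\eta^2\sqrt d\,\log\frac1{d\eta}$ & $\eta^{2-1/p}d^{1/2-1/p}$
\end{tabular}
\end{center}

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:setting} explains the mechanism and fixes the setting. The upper bound is proved in Sec.~\ref{sec:upper} and the lower bounds in Sec.~\ref{sec:lower}. We conclude in Sec.~\ref{sec:conclusion}. Moment estimates and a Gaussian approximation bound are proved in the appendices.

\subsection{Notation}
Coordinates carry bracketed subscripts, as in $x_{k,(a)}$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, $\|V\|_p=(\E|V|^p)^{1/p}$ and $\jb{x}=1+|x|$. Higher derivatives are measured in operator norm and diffusion matrices in Frobenius norm. The $p$-Wasserstein distance between the laws of two random vectors is $\W_p$, and $\E_x$ indicates the initial point.

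Unless stated otherwise, the positive constants $c,C$ and those in $\Oc(\cdot)$ depend only on the law of $L$ and on the parameters $T,K,K_0$ introduced below. In particular they do not depend on $d$ or $\eta$.

\section{Related work}\label{sec:related}

The SME approach is due to \citet{LTE17,LTE19}. Second-order bounds for smooth noise were also obtained by semigroup methods \citep{FLL18,HLLL19}. \citet{GKK24} avoid the irregularity of the matrix square root by using cylindrical noise. \citet{CLNY26} work in a Hilbert space and compare SGD with the Euler scheme of an SME to second order, using three bounded derivatives of the noise coefficient. These arguments propagate derivatives of the test function through the noisy dynamics.

\citet{LTE19} aim to remove the smoothness of the noise by mollification. Their proof uses that the mollifications of $\Sigma^{1/2}$ have three derivatives of polynomial growth, uniformly in the mollification parameter. This does not follow from the Lipschitz continuity of $\Sigma^{1/2}$. Our examples show that the gap cannot be closed, and our upper bound supplies a correct statement by a different argument. The results for smooth noise are unaffected.

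Obstructions to matching expansions \emph{beyond} second order were noted by \citet{Sha06} for numerical schemes and by \citet{LSZH24} for SGD. Lower bounds are also known for the Gaussian approximation of SGD in Wasserstein distance \citep{Seo26}, where the test functions are nonsmooth. We know of no earlier result that excludes order two itself for smooth test functions under these hypotheses, or that identifies the role of the tail of $L$. The general principle that a degenerate Kolmogorov equation can make smooth data rough, and so slow down weak convergence, appears in \citet{HHJ15}.

Our upper bound uses a central limit theorem in $\W_2$ for bounded vectors. Such bounds were proved with logarithmic losses by \citet{Zha18} and \citet{EMZ20}, and without loss for identity covariance by \citet{Bon20}. Covariance-free bounds of optimal order were recently obtained by \citet{FSWW26}. We claim no novelty for this ingredient. Appendix~\ref{app:clt} gives a short proof of the exact form that we need.

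\section{Weak approximation with Lipschitz noise}\label{sec:setting}

\subsection{Heuristic motivations}
Write $x=(y,z)\in\R^2$ and suppose that $f_\gamma$ contains the term $\pm(z+\frac12y|y|)$, with a random sign. Its gradient $\pm(|y|,1)$ is Lipschitz, and it contributes $|y|$ to the off-diagonal entry of $\Sigma$. Each step therefore adds $\eta^2\E|y_k|$ to $\E y_kz_k$. After $1/\eta$ steps, the smooth observable $yz$ has recorded the nonsmooth observable $|y|$, with weight $\eta$.

Now let $y$ be driven by samples that occur with probability a small multiple of $\eta$. Their gradients may have size about $Q(\eta)$. Then $y_k$ usually stays at zero, although its standard deviation is about $\eta Q(\eta)$. A diffusion with the same variance is nearly Gaussian and has a much larger first absolute moment. This suggests an error of order $\eta^2Q(\eta)$. With $d$ such coordinates, the rare samples may occur $d$ times as often, which leads to \eqref{eq:omega}.

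\subsection{The mathematical framework}
Fix $T\ge1$, $K\ge1$ and a random variable $L\ge1$ with $\E L^4<\infty$. Let $\eta\in(0,\frac12]$ and $N=\lfloor T/\eta\rfloor$. The concavity of $\omega^2$ and H\"older's inequality give
\begin{align}\label{eq:omegaprop}
\omega(\theta u)\ge\sqrt\theta\,\omega(u)\quad(0\le\theta\le1),\qquad
\sqrt u\,Q(u)\le\omega(u)\le\|L\|_p\,u^{\frac12-\frac1p}\quad(u<1,\ 2\le p\le\infty).
\end{align}

\begin{assumption}\label{ass}
The random function $f_\gamma$ is continuously differentiable, $\E|f_\gamma(0)|<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] For some $L_\gamma$ distributed as $L$, the map $\nabla f_\gamma$ is $KL_\gamma$-Lipschitz and $|\nabla f_\gamma(0)|\le KL_\gamma$.
\item[(ii)] $f\in C^3$, and the maps $\nabla^2f$, $\nabla^3f$ and $\nabla^2f\,\nabla f$ are $K$-Lipschitz.
\end{enumerate}
\end{assumption}
Condition (i) combines the Lipschitz hypothesis of \citet{LTE19} with the growth bound used in their moment estimates. Condition (ii) is a uniform version of their hypothesis on $f$, which lets us track the dimension. We return to their formulation in Cor.~\ref{cor}.

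We compare SGD with all equations of the kind allowed by their Assumption 4.1.
\begin{definition}
A diffusion $dX_t=\tilde\beta(X_t)dt+\sqrt\eta\,\tilde\sigma(X_t)dW_t$ in $\R^d$ is \emph{$K_0$-admissible} if $\tilde\beta,\tilde\sigma$ are $K_0$-Lipschitz and $|\tilde\beta(0)|,|\tilde\sigma(0)|\le K_0$. The coefficients may otherwise depend in any way on $\eta$ and on the law of $f_\gamma$.
\end{definition}

\begin{definition}
Let $\Gc$ be the set of $g\in C^2(\R^d)$ such that $|\nabla g(0)|\le1$ and $\nabla g,\nabla^2g$ are $1$-Lipschitz. The weak error of a diffusion $X$ is
\[
\Err(X):=\sup_{|x|\le2}\ \sup_{g\in\Gc}\ \max_{k\le N}\ |\E_xg(x_k)-\E_xg(X_{k\eta})|.
\]
We write $\Err_2(X)\le\Err(X)$ for the same quantity with $g\in\Gc$ restricted to polynomials of degree at most two.
\end{definition}

Throughout, we put
\[
b=-\nabla f,\quad \beta=b-\tfrac\eta2(\nabla b)b,\quad \sigma=\Sigma^{1/2},\quad F(x)=x+\eta b(x),\quad \xi_k=\nabla f-\nabla f_{\gamma_k}.
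\]
Thus $x_{k+1}=F(x_k)+\eta\xi_k(x_k)$, and the SME has coefficients $\beta,\sigma$. The gradient descent path is $\xb_k=F^k(x_0)$.

The inequality of \citet{AY81} says that $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm. Applied to the operators $v\mapsto v\cdot\xi_0(x)$ from $\R^d$ to $L^2(\PP)$, it gives
$|\sigma(x)-\sigma(x')|\le\sqrt2\,\|\xi_0(x)-\xi_0(x')\|_2$.
Hence the SME is $K_0$-admissible, with $K_0$ depending only on $K$ and $\|L\|_2$.

\section{The approximation theorem}\label{sec:upper}

In this section Assumption~\ref{ass} holds, $|x_0|\le2$, and $X$ solves \eqref{eq:sme}. We first reduce the weak error to the distance between a sum of independent vectors and a Gaussian, and then estimate that distance.

\subsection{Relating the weak error to a central limit theorem}
Let $\Phi_{k,i}=\nabla F(\xb_{k-1})\cdots\nabla F(\xb_{i+1})$, so that $\|\Phi_{k,i}\|\le C$ for $i<k\le N$. With $B_i=\eta^{-1/2}(W_{(i+1)\eta}-W_{i\eta})$, define
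\begin{align}\label{eq:ZG}
Z_k=\sum_{i<k}\Phi_{k,i}\,\xi_i(\xb_i),\qquad G_k=\sum_{i<k}\Phi_{k,i}\,\sigma(\xb_i)B_i.
\end{align}
The summands of $Z_k$ are independent, and $G_k$ is a centered Gaussian with the same covariance as $Z_k$.

\begin{lemma}\label{lem:lin}
For $k\le N$, we have $\|x_k-\xb_k-\eta Z_k\|_2+\|X_{k\eta}-\xb_k-\eta G_k\|_2\le C\eta$.
\end{lemma}
\begin{proof}
Each of the two differences solves a recursion $e_{k+1}=\nabla F(\xb_k)e_k+R_k+M_k$ with $e_0=0$, where the $M_k$ are martingale differences. For SGD,
\[
R_k=F(x_k)-F(\xb_k)-\nabla F(\xb_k)(x_k-\xb_k),\qquad M_k=\eta\big(\xi_k(x_k)-\xi_k(\xb_k)\big).
\]
For the SME, $R_k$ is the same Taylor remainder at $X_{k\eta}$ plus $\int_{k\eta}^{(k+1)\eta}(\beta(X_t)-b(X_{k\eta}))dt$, and
\[
M_k=\sqrt\eta\int_{k\eta}^{(k+1)\eta}(\sigma(X_t)-\sigma(\xb_k))\,dW_t.
\]
Since $\|\nabla^2F\|\le K\eta$, Lem.~\ref{lem:mom} gives $\|R_k\|_2\le C\eta^2$ and $\|M_k\|_2\le C\eta^{3/2}$ in both cases. Now $e_k=\sum_{i<k}\Phi_{k,i}(R_i+M_i)$ with deterministic $\Phi_{k,i}$. Hence $\|e_k\|_2\le C(N\eta^2+\sqrt N\eta^{3/2})\le C\eta$.
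\end{proof}

To avoid differentiating $\sigma$, we propagate the test function by the deterministic map $F$ alone.

\begin{proposition}\label{prop:reduce}
Let $\sigma_k=|\sigma(\xb_k)|$. For $g\in\Gc$ and $n\le N$,
\[
|\E g(x_n)-\E g(X_{n\eta})|\le C\eta^2\Big(1+\max_{k\le N}\sigma_k\W_1(Z_k,G_k)\Big).
\]
\end{proposition}
\begin{proof}
Put $u_k=g\circ F^{n-k}$. We have $\|\nabla F\|\le1+C\eta$, while the norm and the Lipschitz constant of $\nabla^2F$ are at most $K\eta$. By the chain rule and the discrete Gronwall lemma, $\nabla F^j$, $\nabla^2F^j$ and the Lipschitz constant of $\nabla^2F^j$ are bounded by $C$ for $j\le N$. Therefore
\begin{align}\label{eq:u}
|\nabla u_k(x)|+\|\nabla^2u_k(x)\|\le C\jb x,\qquad
\|\nabla^2u_k(x)-\nabla^2u_k(x')\|\le C(\jb x+\jb{x'})|x-x'|.
\end{align}

Consider one step of either process from a point $x$, and write the result as $F(x)+D$. For SGD, $D=\eta\xi_0(x)$ has mean zero and covariance $\eta^2\Sigma(x)$, and $\|D\|_4\le C\eta\jb x$. For the SME,
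\[
D=\int_0^\eta(\beta(X_t)-b(x))\,dt+\sqrt\eta\int_0^\eta\sigma(X_t)\,dW_t.
\]
Since $\|X_t-x\|_4\le C\eta\jb x$ for $t\le\eta$, we get $\|D\|_4\le C\eta\jb x$ and $\|D-\eta\sigma(x)B_0\|_2\le C\eta^2\jb x$. Also $\E(X_t-x)=tb(x)+\Oc(\eta^2\jb x)$. Taylor's formula for $b$ and the Lipschitz continuity of $(\nabla b)b$ then yield
\[
\E\beta(X_t)-b(x)=(t-\tfrac\eta2)\nabla b(x)b(x)+\Oc(\eta^2\jb x^2).
\]
The first term integrates to zero over $[0,\eta]$, so $|\E D|\le C\eta^3\jb x^2$.

Expand $u_{k+1}$ to second order about $F(x)$. By \eqref{eq:u}, the remainder is at most $C(\jb x+|D|)|D|^3$. For both processes we obtain
\[
\E u_{k+1}(F(x)+D)=u_k(x)+\tfrac12\eta^2h_k(x)+\Oc(\eta^3\jb x^4),\qquad
h_k:=\tr\big[\sigma\,(\nabla^2u_{k+1}\circ F)\,\sigma\big].
\]
Summing over $k$ and subtracting gives
\begin{align}\label{eq:tele}
\E g(x_n)-\E g(X_{n\eta})=\tfrac12\eta^2\sum_{k<n}\big(\E h_k(x_k)-\E h_k(X_{k\eta})\big)+\Oc(\eta^2).
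\end{align}

Given $x,x'$, let $\varrho=|x-\xb_k|+|x'-\xb_k|$. Then $|\sigma(x)|,|\sigma(x')|\le\sigma_k+C\varrho$, and $\sigma_k\le C$. With \eqref{eq:u} this implies
\[
|h_k(x)-h_k(x')|\le C|x-x'|(\sigma_k+\varrho)(1+\varrho)^2\le C\sigma_k|x-x'|+C(\varrho^2+\varrho^4).
\]
Apply this to an optimal coupling of $x_k$ and $X_{k\eta}$. By Lem.~\ref{lem:mom}, $\E(\varrho^2+\varrho^4)\le C\eta$. By Lem.~\ref{lem:lin}, $\W_1(x_k,X_{k\eta})\le\eta\W_1(Z_k,G_k)+C\eta$. So each summand in \eqref{eq:tele} is at most $C\eta(1+\sigma_k\W_1(Z_k,G_k))$ in absolute value.
\end{proof}

\subsection{The error of the SME}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the SME \eqref{eq:sme} satisfies
\[
\Err(X)\le C\eta^{3/2}\omega(d\eta)
\]
for all $d\ge1$ and $\eta\in(0,\frac12]$. If $d=1$ and $\E L^5<\infty$, then $\Err(X)\le C\eta^2$.
\end{theorem}
\begin{proof}
Fix $1\le k\le N$ and write $Z_k=\sum_{i<k}\zeta_i$ as in \eqref{eq:ZG}, so that $|\zeta_i|\le CL_{\gamma_i}$. Since $\omega(d\eta)\ge\sqrt\eta$, the first claim follows from Prop.~\ref{prop:reduce} once we show
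\begin{align}\label{eq:W2}
\W_2(Z_k,G_k)\le C\eta^{-1/2}\omega(d\eta).
\end{align}
If $d\eta\ge1$, this holds because $\|Z_k\|_2=\|G_k\|_2\le C\eta^{-1/2}$.

Otherwise let $M=Q(d\eta)$. Split $Z_k=Z^-+Z^+$, where $Z^-$ is the centered sum of the vectors $\zeta_i\one\{L_{\gamma_i}\le M\}$. Let $(G^-,G^+)$ be a centered Gaussian with the covariance of $(Z^-,Z^+)$, so that $G^-+G^+$ has the law of $G_k$. Prop.~\ref{prop:clt} gives
\[
\W_2(Z_k,G_k)\le\W_2(Z^-,G^-)+2\|Z^+\|_2\le CM\sqrt d+C\eta^{-1/2}\big(\E L^2\one\{L>M\}\big)^{1/2}.
\]
The first term is at most $C\eta^{-1/2}\omega(d\eta)$ by \eqref{eq:omegaprop}. So is the second, because $Q(U)>M$ implies $U<d\eta$. This proves \eqref{eq:W2}.

Now let $d=1$. We show that $\sigma_k\W_1(Z_k,G_k)\le C$. By the first claim we may take $\eta$ small, and then $\Phi_{k,i}\ge c$. There is $C_1$ with $|\sigma_i-\sigma_k|\le C_1\eta|k-i|$. If $\sigma_k\le2C_1\eta$, the bound $\W_1\le C\eta^{-1/2}$ suffices. Otherwise $\sigma_i\ge\sigma_k/2$ for at least $k\wedge\lfloor\sigma_k/(2C_1\eta)\rfloor\ge ck\sigma_k$ indices $i<k$. Hence $\sum_i\E\zeta_i^2\ge ck\sigma_k^3$.

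For independent centered real summands, the mean central limit theorem \citep{Gol10} bounds $\W_1(Z_k,G_k)$ by $\sum\E|\zeta_i|^3/\sum\E\zeta_i^2$. By H\"older's inequality this is at most
\[
\Big(\frac{\sum_i\E|\zeta_i|^5}{\sum_i\E\zeta_i^2}\Big)^{1/3}\le\Big(\frac{Ck}{ck\sigma_k^3}\Big)^{1/3}\le\frac C{\sigma_k}.\qedhere
\]
\end{proof}

\section{The lower bounds}\label{sec:lower}

All our examples belong to one family.

\paragraph{Model:} Let $m=d-1\ge1$ and write $x=(y,z)\in\R^m\times\R$. Let $\gamma=(\epsilon,\epsilon',U,\theta)$ have independent components, where $\epsilon,\epsilon'$ are fair signs and $U$ is uniform on $(0,1)$. Put $L_\gamma=Q(U)$. Let $q$ be a smooth random function, determined by $(U,\theta)$ and chosen later, such that
\begin{align}\label{eq:q}
|q(0)|\le L_\gamma,\qquad|\nabla q|\le L_\gamma,\qquad\|\nabla^2q\|\le L_\gamma,\qquad\E[\partial_zq\,\nabla_yq]\equiv0.
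\end{align}
Define
\begin{align}\label{eq:model}
f_\gamma(x)=\frac14|x|^2+\frac\epsilon4\Big(z+\frac12\sum_{a=1}^my_{(a)}|y_{(a)}|\Big)+\frac{\epsilon'}4q(x).
\end{align}
Then $f(x)=\frac14|x|^2$. The Lipschitz constant of $\nabla f_\gamma$ is at most $\frac34+\frac14L_\gamma\le L_\gamma$, and Assumption~\ref{ass} holds with $K=1$.

In this section we set
\[
g(x)=\frac z{\sqrt m}\sum_ay_{(a)},\qquad h(x)=\frac1{\sqrt m}\sum_a|y_{(a)}|,\qquad r=(1-\tfrac\eta2)^2.
\]
Note that $g\in\Gc$ and that $h$ is $1$-Lipschitz. By \eqref{eq:q}, the entry of $\Sigma(x)$ in position $(y_{(a)},z)$ is exactly $|y_{(a)}|/16$. Hence $\E_xg(x_1)=rg(x)+\eta^2h(x)/16$, and by iteration
\begin{align}\label{eq:exact}
\E_xg(x_n)=r^ng(x)+\frac{\eta^2}{16}\sum_{k<n}r^{n-1-k}\,\E_xh(x_k).
\end{align}
If $x_0=(0,z_0)$, then $\xb_k=(0,(1-\frac\eta2)^kz_0)$. The $y$-coordinates of \eqref{eq:ZG} are then
\begin{align}\label{eq:Zy}
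Z_{k,(a)}=-\frac14\sum_{i<k}(1-\tfrac\eta2)^{k-1-i}\,\epsilon_i'\,\partial_{(a)}q_i(\xb_i),\qquad a\le m,
\end{align}
where $(\epsilon'_i,q_i)$ are independent copies of $(\epsilon',q)$.

\subsection{A lower bound for every admissible diffusion}

We first show that an accurate diffusion must have nearly Gaussian marginals.

\begin{lemma}\label{lem:gauss}
In the model \eqref{eq:model}, let $X$ be $K_0$-admissible and suppose that $\delta:=\Err_2(X)\le\eta^{3/2}$. Put $\Delta=\delta/\eta+\eta$. If $|x_0|\le1$ and $t\le1$, there is a centered Gaussian vector $\Gamma_t$ with
\[
\|X_t-e^{-t/2}x_0\|_4\le C\sqrt\eta,\qquad\|X_t-e^{-t/2}x_0-\Gamma_t\|_2\le C\Delta.
\]
\end{lemma}
\begin{proof}
For $|x|\le2$, Lem.~\ref{lem:mom} gives $\E_xX_\eta=x+\eta\tilde\beta(x)+\Oc(\eta^2)$. Linear test functions give $|\E_xX_\eta-(1-\frac\eta2)x|\le\delta$. Thus $|\tilde\beta(x)+x/2|\le C\Delta$ on this ball. Using linear growth outside the ball, we get, for all $x$ and all $|w|\le1$,
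\begin{align}\label{eq:drift}
|\tilde\beta(x)+x/2|\le C\Delta+C\big(|x-w|\wedge|x-w|^2\big).
\end{align}
Let $w_t=e^{-t/2}x_0$. Then
\[
X_t-w_t=\int_0^te^{-(t-s)/2}\big(\tilde\beta(X_s)+X_s/2\big)ds+\sqrt\eta\int_0^te^{-(t-s)/2}\tilde\sigma(X_s)\,dW_s.
\]
Since $\Delta\le2\sqrt\eta$, the linear bound in \eqref{eq:drift} and Gronwall's lemma give the first claim. By the quadratic bound in \eqref{eq:drift}, the first integral then has $L^2$ norm at most $C\Delta$. Define $\Gamma_t$ by replacing $\tilde\sigma(X_s)$ with $\tilde\sigma(w_s)$ in the second term. This changes that term by at most $C\eta$ in $L^2$.
\end{proof}

The next step is the main one. By the Markov property, accuracy for $g$ at times $\tau$ and $2\tau$ forces accuracy at time $\tau$ for the function \eqref{eq:exact}, which contains $h$. This conflicts with Lem.~\ref{lem:gauss} when the noise is sparse.

\begin{proposition}\label{prop:two}
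In the model \eqref{eq:model}, let $x_0=(0,z_0)$ with $|z_0|\le1$, and let $n\ge1$ satisfy $\tau:=n\eta\le\frac12$. Suppose that for some $A\ge0$, all $k<2n$ and all $a\le m$,
\[
\E\big(\partial_{(a)}q(\xb_k)\big)^2=\frac{A^2}m,\qquad\PP\big(\partial_{(a)}q(\xb_k)\ne0\big)\le\frac\eta{128}.
\]
Then every $K_0$-admissible diffusion satisfies $\Err_2(X)+\eta^2\ge c\,\tau^{3/2}\eta^{3/2}A$.
\end{proposition}
\begin{proof}
Let $\delta=\Err_2(X)$ and $\Delta=\delta/\eta+\eta$. Since $A\le\|L\|_2$, we may assume $\delta\le\eta^{3/2}$. Note that $r^n\ge1-\tau\ge\frac12$.

\emph{Step 1: $h$ is small along SGD.} By \eqref{eq:Zy}, for $k\le2n$ we have
\[
\|Z_{k,(a)}\|_2^2=\frac{A^2}{16m}\sum_{i<k}r^i,\qquad\PP(Z_{k,(a)}\ne0)\le\frac1{128}.
\]
Put $s=\eta\sqrt m\,\|Z_{n,(1)}\|_2$, so that $s\ge A\sqrt{\eta\tau}/6$. The Cauchy--Schwarz inequality gives $\E|Z_{k,(a)}|\le128^{-1/2}\|Z_{k,(a)}\|_2\le\frac18\|Z_{n,(1)}\|_2$. Hence, by Lem.~\ref{lem:lin},
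\begin{align}\label{eq:small}
\E h(x_k)\le s/8+C\eta,\qquad k\le2n.
\end{align}

\emph{Step 2: $h$ is small along the diffusion.} Let $P$ and $\tilde P$ be the transition operators of $n$ steps of SGD and of $X$ over time $\tau$. Write \eqref{eq:exact} as $Pg=r^ng+R$. Since $h$ is convex and homogeneous, $\E_xh(x_k)\ge h(\E_xx_k)=(1-\frac\eta2)^kh(x)$. This and \eqref{eq:small} give
\begin{align}\label{eq:R}
R\ge\frac{\eta\tau}{32}\,h\quad\text{on }\R^d,\qquad PR(x_0)\le\frac{\eta\tau}{16}\Big(\frac s8+C\eta\Big).
\end{align}
We have the identity
\[
\tilde PR-PR=\tilde P(Pg-\tilde Pg)+(\tilde P^2g-P^2g)+r^n(Pg-\tilde Pg).
\]
At $x_0$ the last two terms are each at most $\delta$. For the first term, $|Pg-\tilde Pg|(x)\le\delta$ when $|x|\le2$. When $|x|>2$, Lem.~\ref{lem:mom} gives $|Pg-\tilde Pg|(x)\le C\jb x^2\le C|x-e^{-\tau/2}x_0|^4$. So the first term is at most $\delta+C\eta^2$, by Lem.~\ref{lem:gauss}. Combining this with \eqref{eq:R},
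\begin{align}\label{eq:hup}
\E h(X_\tau)\le s/4+C\Delta/\tau.
\end{align}

\emph{Step 3: a Gaussian with the right variances has large $h$.} For a random vector $V$, let $[V]=m^{-1/2}\sum_{a\le m}\|V_{(a)}\|_2$. This is a seminorm, and $[V]\le\|V\|_2$. The test functions $\frac12\sum_a\pm y_{(a)}^2$ show that $\sum_{a\le m}|\E X_{\tau,(a)}^2-\E x_{n,(a)}^2|\le2\delta$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, it follows that
\[
\big|[X_\tau]-[x_n]\big|\le\sqrt{2\delta}\le\Delta.
\]
By Lem.~\ref{lem:lin}, $[x_n]\ge s-C\eta$. The vector $e^{-\tau/2}x_0$ has zero $y$-coordinates, so Lem.~\ref{lem:gauss} gives $[\Gamma_\tau]\ge s-C\Delta$ and
\[
\E h(X_\tau)\ge\E h(\Gamma_\tau)-C\Delta=\sqrt{2/\pi}\,[\Gamma_\tau]-C\Delta\ge\tfrac34s-C\Delta.
\]
Comparison with \eqref{eq:hup} yields $\Delta\ge c\tau s$. Multiplying by $\eta$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\eta\in(0,\frac12]$. There is a problem satisfying Assumption~\ref{ass} with $K=1$ and $f(x)=\frac14|x|^2$, for which every $K_0$-admissible diffusion satisfies
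\[
\Err_2(X)+\eta^2\ge c\,\eta^{3/2}\omega(d\eta).
\]
If $L\equiv1$, there are only finitely many sample objectives.
\end{theorem}
\begin{proof}
Let $\theta$ be uniform on $\{1,\dots,m\}$ and $q(x)=L_\gamma\one\{U\le m\eta/128\}\,y_{(\theta)}$. Then \eqref{eq:q} holds. Prop.~\ref{prop:two} applies with $x_0=0$, $n=\lfloor1/(2\eta)\rfloor$ and $A=\omega(m\eta/128)$. Here $\tau\ge\frac14$, and $A\ge\omega(d\eta)/16$ by \eqref{eq:omegaprop}.
\end{proof}

\subsection{A single problem on which order two fails}

The problem in Thm.~\ref{thm:lower} depends on $\eta$. To obtain one problem for all learning rates, we place noises of different rarity in disjoint strips, which the gradient descent path crosses in turn.

\begin{theorem}\label{thm:fixed}
Let $L$ be unbounded, and let $\rho(\eta)\ge0$ tend to $0$ as $\eta\to0$. Put $\psi(\eta)=\eta^2+\rho(\eta)\eta^{3/2}\omega(\eta)$. There is a problem in $\R^2$, independent of $\eta$ and satisfying Assumption~\ref{ass} with $K=1$ and $f(x)=\frac14|x|^2$, with the following properties.
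\begin{enumerate}
\item[(i)] For the SME \eqref{eq:sme} with $x_0=(0,1)$, $g(y,z)=yz$ and $n=\lfloor1/\eta\rfloor$,
\[
\limsup_{\eta\to0}\frac{\E g(X_{n\eta})-\E g(x_n)}{\psi(\eta)}=\infty.
\]
\item[(ii)] For every $K_0$ and every family $(X^\eta)$ of $K_0$-admissible diffusions,
\[
\limsup_{\eta\to0}\ \Err_2(X^\eta)/\psi(\eta)=\infty.
\]
\end{enumerate}
\end{theorem}

The following comparison ensures that the contributions of different strips do not cancel.

\begin{lemma}\label{lem:sign}
Let $Z$ be a finite sum of independent, symmetric, square-integrable real variables, each of which is nonzero with probability at most $\frac13$. If $G$ is a centered Gaussian with the same variance, then $\E|Z|\le\E|G|$.
\end{lemma}
\begin{proof}
The function $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2\ge0$. Hence $\sin t\le t(1-p+p\cos t)$ for $t\ge0$ and $0\le p\le\frac13$. It follows that the even function $\log(1-p+p\cos t)+pt^2/2$ is nondecreasing on $[0,\infty)$, and therefore nonnegative.

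For a summand $\zeta$ with $p=\PP(\zeta\ne0)>0$, this and Jensen's inequality give
\[
\E\cos(u\zeta)=\E[1-p+p\cos(u\zeta)\mid\zeta\ne0]\ge\E[e^{-pu^2\zeta^2/2}\mid\zeta\ne0]\ge e^{-u^2\E\zeta^2/2}.
\]
Multiplying over the summands, $\E\cos(uZ)\ge\E\cos(uG)$. Now use $|t|=\frac2\pi\int_0^\infty(1-\cos ut)u^{-2}du$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fixed}]
For $j\ge1$ let $a_j=1-\frac1{4j}$ and $\ell_j=a_{j+1}-a_j=\frac1{4j(j+1)}$. Fix a smooth $\chi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $(\eta_j)$ be a decreasing sequence with $0<\eta_j\le2^{-j}$. Let $\theta$ be uniform on $[0,2\pi]$, and use the model \eqref{eq:model} with
\[
q(y,z)=c_0L_\gamma\sin(y+\theta)\sum_{j\ge1}\one\Big\{U\le\frac{\eta_j}{128}\Big\}\,\ell_j^2\,\chi\Big(\frac{z-a_j}{\ell_j}\Big).
\]
For each $U>0$ the sum is finite. Its terms have disjoint supports and uniformly bounded derivatives up to order two. So the bounds in \eqref{eq:q} hold for a small absolute constant $c_0$. The last condition in \eqref{eq:q} holds because $\E\sin(y+\theta)\cos(y+\theta)=0$.

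Let $j$ be large and $\eta\in[\eta_j,2\eta_j]$, so that $\eta\le\ell_j/4$. Put $J_j=[a_j+\frac14\ell_j,a_j+\frac34\ell_j]$. Then
\begin{align}\label{eq:strip}
\PP(\partial_yq\ne0)\le\frac\eta{128}\quad\text{for }z\ge a_j,\qquad
\E(\partial_yq)^2=A_j^2\quad\text{for }z\in J_j,
\end{align}
where $A_j=2^{-1/2}c_0\ell_j^2\,\omega(\eta_j/128)\ge c\ell_j^2\omega(\eta)$. We claim that the numerators in (i) and (ii) are both at least
\begin{align}\label{eq:quant}
c\,j^{-7}\eta^{3/2}\omega(\eta)-C\eta^2.
\end{align}

For (ii), start at $(0,a_j+\frac34\ell_j)$ and use $\lfloor\ell_j/(2\eta)\rfloor$ as the value of $n$ in Prop.~\ref{prop:two}. The $z$-coordinate of $\xb_k$ decreases by at most $\eta/2$ per step, so it stays in $J_j$ for $2n$ steps. The proposition applies with $\tau\ge\ell_j/4$ and $A=A_j$. Since $\ell_j^{7/2}\ge cj^{-7}$, this gives \eqref{eq:quant}.

For (i), start at $(0,1)$ and let $n=\lfloor1/\eta\rfloor$. The SME has drift $-(\frac12+\frac\eta8)x$, and $g(x_0)=0$. By It\^o's formula,
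\[
\E g(X_{n\eta})=\frac\eta{16}\int_0^{n\eta}e^{-(1+\eta/4)(n\eta-t)}\,\E|X_{t,(1)}|\,dt.
\]
For $t\in[k\eta,(k+1)\eta]$, the exponential equals $r^{n-1-k}+\Oc(\eta)$. By Lem.~\ref{lem:lin} and~\ref{lem:mom}, $\E|X_{t,(1)}|$ is bounded and equals $\eta\E|G_{k,(1)}|+\Oc(\eta)$. Likewise $\E|x_{k,(1)}|=\eta\E|Z_{k,(1)}|+\Oc(\eta)$. Subtracting \eqref{eq:exact}, we get
\begin{align}\label{eq:diff}
\E g(X_{n\eta})-\E g(x_n)=\frac{\eta^3}{16}\sum_{k<n}r^{n-1-k}\big(\E|G_{k,(1)}|-\E|Z_{k,(1)}|\big)+\Oc(\eta^2).
\end{align}
The weights $r^{n-1-k}$ are at least $\frac14$. By \eqref{eq:Zy} and Lem.~\ref{lem:sign}, every term of the sum is nonnegative.

The $z$-coordinate of $\xb_k$ decreases from $1$ to $e^{-1/2}+\Oc(\eta)<a_1$ as $k$ goes from $0$ to $n-1$, in steps of at most $\eta/2$. It therefore lies in $J_j$ for some consecutive indices $k_0,\dots,k_0+\nu-1$, where $\nu\ge\ell_j/(2\eta)\ge2$. At all earlier indices it exceeds $a_j$. For $k=k_0+i$ with $0\le i<\nu$, \eqref{eq:Zy} and \eqref{eq:strip} give
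\[
\PP(Z_{k,(1)}\ne0)\le\tfrac1{128},\qquad\|Z_{k,(1)}\|_2\ge c\sqrt i\,A_j.
\]
Consequently
\[
\E|G_{k,(1)}|-\E|Z_{k,(1)}|\ge\big(\sqrt{2/\pi}-128^{-1/2}\big)\|Z_{k,(1)}\|_2\ge c\sqrt i\,A_j.
\]
These indices contribute at least $c\eta^3\nu^{3/2}A_j\ge c\ell_j^{7/2}\eta^{3/2}\omega(\eta)$ to \eqref{eq:diff}. This proves \eqref{eq:quant} for (i).

Finally, since $L$ is unbounded, $\omega(\eta)/\sqrt\eta\ge Q(\eta)\to\infty$. Choose $\eta_j$ so small that $\omega(\eta_j)\ge j^8\sqrt{\eta_j}$ and $\rho(\eta_j)\le j^{-8}$. Then $\psi(\eta_j)\le2j^{-8}\eta_j^{3/2}\omega(\eta_j)$. At $\eta=\eta_j$, the ratio of \eqref{eq:quant} to $\psi$ is therefore at least $cj-C$.
\end{proof}

\begin{remark}
For heavier tails the failure is not confined to a sparse set of learning rates. With $\eta_j=2^{-j}$, the bound \eqref{eq:quant} gives an error of at least $c\eta^2Q(\eta)/\log^7(1/\eta)-C\eta^2$ for all small $\eta$. If $L-1$ is lognormal, for example, all moments are finite and the error divided by $\eta^2$ tends to infinity.
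\end{remark}

\subsection{The corrected statement}

We now return to the hypotheses of Theorem 9 in \citet{LTE19}. There $f\in C^2$, the map $\nabla|\nabla f|^2$ is Lipschitz, and $f$ has weak derivatives of polynomial growth up to order four. The test function $g\in C^3$ has derivatives of polynomial growth up to order three. We call $(f_\gamma,g,x_0)$ an \emph{instance} if these conditions hold, along with Assumption~\ref{ass} without (ii) for some $K$. Its error is $\max_{k\le N}|\E g(x_k)-\E g(X_{k\eta})|$, where $X$ solves \eqref{eq:sme}. Constants may now depend on the instance.

\begin{corollary}\label{cor}
Suppose that all moments of $L$ are finite.
\begin{enumerate}
\item[(i)] Every instance has error $\Oc(\eta^{3/2}\omega(\eta))$, and hence $\Oc(\eta^\alpha)$ for every $\alpha<2$.
\item[(ii)] All instances with a given dimension $d$ and a given law of $L$ have error $\Oc(\eta^2)$ if and only if $d=1$ or $L$ is bounded.
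\item[(iii)] For every function $\varphi\ge1$ with $\varphi(\eta)=\eta^{-o(1)}$, there are such an $L$ and an instance in $\R^2$ whose error is not $\Oc(\eta^2\varphi(\eta))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Translate so that $x_0=0$. The points $\xb_k$, $k\le N$, lie in a centered ball whose radius $R$ is independent of $\eta$. Let $\kappa$ be a smooth compactly supported function equal to $1$ on the ball of radius $R+2$. Replace $f_\gamma$ by $f_\gamma-f+\kappa f$ and $g$ by $\kappa g$. Since $f$ has locally Lipschitz third derivatives, the new problem satisfies Assumption~\ref{ass} with a larger $K$. Also $\kappa g$ is a multiple of an element of $\Gc$.

For both SGD and the SME, the old and new processes agree until they leave the ball of radius $R+1$. By Lem.~\ref{lem:mom} with $p=8$, this happens with probability $\Oc(\eta^4)$. All moments of the processes are bounded, so the Cauchy--Schwarz inequality shows that the replacement changes the error by $\Oc(\eta^2)$. Now Thm.~\ref{thm:upper} and \eqref{eq:omegaprop} give (i) and the sufficiency in (ii).

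Necessity in (ii) is Thm.~\ref{thm:fixed}(i), with unused coordinates added if $d>2$.

For (iii), fix a small $v_0>0$. Set $Q(u)=1+\sup_{u\le v\le v_0}\varphi(v)\log(1/v)$ for $u\le v_0$, and $Q(u)=1$ otherwise. Then $Q(u)=u^{-o(1)}$, so $L=Q(U)$ has all moments, and $L$ is unbounded. Apply Thm.~\ref{thm:fixed}(i) with $\rho(\eta)=1/\log(1/\eta)$. By \eqref{eq:omegaprop}, $\psi(\eta)\ge\eta^2\varphi(\eta)$ for $\eta\le v_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the sample gradients are only Lipschitz, smooth observables can detect that the fluctuations of SGD are not Gaussian, through the state dependence of the noise covariance. In the worst case this effect has size $\eta^{3/2}\omega(d\eta)$. It exceeds order $\eta^2$ as soon as the Lipschitz constant is unbounded and $d\ge2$, or the dimension grows. In that range the SME is optimal among admissible diffusions, up to a constant factor.

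The lower bounds for general diffusions concern accuracy over a ball of initial points. They do not cover equations tuned to a single initial point. We have also not treated the momentum and Nesterov equations of \citet{LTE19}, whose derivations rely on the same mollification step.

\appendix

\section{Moment estimates}

\begin{lemma}\label{lem:mom}
Let $p\ge2$ and $x_0\in\R^d$. The constants below may depend on $p$.
\begin{enumerate}
\item[(i)] Every $K_0$-admissible diffusion satisfies $\|\sup_{t\le T}|X_t|\|_p\le C\jb{x_0}$, and $\|X_t-x_0\|_p\le C\eta\jb{x_0}$ for $t\le\eta$.
\item[(ii)] Suppose that Assumption~\ref{ass}(i) holds with $\E L^p<\infty$, that $f\in C^2$, and that $\nabla^2f\,\nabla f$ is $K$-Lipschitz. Then $|\xb_k|\le C\jb{x_0}$ for $k\le N$, and SGD and the SME satisfy
\[
\Big\|\max_{k\le N}|x_k-\xb_k|\Big\|_p+\Big\|\sup_{t\le T}|X_t-\xb_{\lfloor t/\eta\rfloor}|\Big\|_p\le C\sqrt\eta\,\jb{x_0}.
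\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use the Burkholder--Davis--Gundy inequalities, whose constants for Euclidean norms do not depend on the dimension.

(i) Let $a(t)=\|\sup_{s\le t}|X_s-x_0|\|_p$, which is finite for Lipschitz coefficients. Linear growth gives
\[
a(t)^2\le C(t+\eta)\int_0^t\big(\jb{x_0}^2+a(s)^2\big)ds.
\]
Gronwall's lemma yields $a(t)^2\le C(t+\eta)t\jb{x_0}^2$, which contains both claims.

(ii) The bound on $\xb_k$ follows from the linear growth of $b$. Next,
\[
x_k-\xb_k=\eta\sum_{i<k}\big(b(x_i)-b(\xb_i)\big)+\eta\sum_{i<k}\xi_i(x_i).
\]
Let $a_k=\|\max_{i\le k}|x_i-\xb_i|\|_p$. The last sum is a martingale, and $\|\xi_i(x_i)\|_p\le C(\jb{x_0}+a_i)$. Hence $a_k^2\le C\eta\jb{x_0}^2+C\eta\sum_{i<k}a_i^2$, and Gronwall's lemma applies.

For the SME, put $\xb(t)=\xb_{\lfloor t/\eta\rfloor}$. Then
\[
X_t-\xb(t)=\int_0^t\big(b(X_s)-b(\xb(s))\big)ds+\int_0^t(\beta-b)(X_s)\,ds+\sqrt\eta\int_0^t\sigma(X_s)\,dW_s+\Oc(\eta\jb{x_0}).
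\]
By (i), the supremum over $t$ of the last three terms has $L^p$ norm at most $C\sqrt\eta\jb{x_0}$. Gronwall's lemma finishes the proof.
\end{proof}

\section{Gaussian approximation for the proof of Thm.~\ref{thm:upper}}\label{app:clt}

\begin{proposition}\label{prop:clt}
Let $Z=\sum_i\zeta_i$ be a finite sum of independent centered vectors in $\R^d$ with $|\zeta_i|\le M$. Let $G$ be a centered Gaussian with the same covariance. Then $\W_2(Z,G)\le10M\sqrt d$.
\end{proposition}

We follow the method of \citet{Bon20,Bon24}, which combines Gaussian interpolation with an exchangeable pair and cancels the second Hermite term. Here each principal direction is smoothed at its own speed.

\begin{proof}
By scaling, rotating and discarding null directions, we may assume that $M=\frac12$ and that $Z$ has covariance $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with all $\lambda_a>0$. Let $B$ be an independent standard Gaussian vector.

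\emph{Step 1: a conditional estimate.} Let $S=\diag(s_1,\dots,s_d)$ with $s_*:=\min_as_a\ge1$. Put $V=Z+S^{1/2}B$ and $\Psi=\max_a\lambda_a/s_a^3$. We claim that for each $a$,
\begin{align}\label{eq:score}
\big\|\E\big[Z_{(a)}-\lambda_as_a^{-1/2}B_{(a)}\,\big|\,V\big]\big\|_2^2\le\lambda_a(s_*^{-1}+\Psi).
\end{align}
Let $\zeta_i'$ be independent copies of the $\zeta_i$, and set $D_i=\zeta_i'-\zeta_i$ and $\hat D_i=S^{-1/2}D_i$. Then $|D_i|\le1$ and $\sum_i\E D_iD_i^T=2\Lambda$. Swapping $\zeta_i$ and $\zeta_i'$ maps $(V,D_i)$ to $(V+D_i,-D_i)$. Thus, for bounded measurable $\phi$,
\[
\E\,D_i\big[2\phi(V+\tfrac12D_i)-\tfrac12\phi(V)-\tfrac12\phi(V+D_i)\big]=0.
\]
Let $\mathsf e(w)=\exp(w\cdot B-|w|^2/2)$. Shifting $B$ turns this identity into $\E[D_iT_i\mid V]=0$, where
\[
T_i=2\,\mathsf e(\hat D_i/2)-\tfrac12-\tfrac12\,\mathsf e(\hat D_i).
\]

Recall the Hermite expansion $\mathsf e(w)=\sum_kI_k(w^{\otimes k})/k!$. The linear maps $I_k$ have orthogonal ranges, and $\E I_k(A)^2=k!\,|A|^2$ for deterministic symmetric tensors $A$. Hence
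\[
T_i=1+\tfrac12\hat D_i\cdot B+\sum_{k\ge3}\frac{c_k}{k!}I_k(\hat D_i^{\otimes k}),\qquad c_k=2^{1-k}-\tfrac12.
\]
Put $A_k=\sum_iD_{i,(a)}\hat D_i^{\otimes k}$. We have $\sum_i\E[D_i\mid V]=-\E[Z\mid V]$ and $\frac12(\E A_1)\cdot B=\lambda_as_a^{-1/2}B_{(a)}$. So the conditional expectation in \eqref{eq:score} equals
\[
\E\Big[\tfrac12(A_1-\E A_1)\cdot B+\sum_{k\ge3}\frac{c_k}{k!}I_k(A_k)\,\Big|\,V\Big].
\]
The $A_k$ are independent of $B$, and $|c_k|\le\frac12$. By Jensen's inequality, the left side of \eqref{eq:score} is at most
\begin{align}\label{eq:chaos}
\frac14\E|A_1-\E A_1|^2+\frac14\sum_{k\ge3}\frac{\E|A_k-\E A_k|^2+|\E A_k|^2}{k!}.
\end{align}
By independence, $\E|A_k-\E A_k|^2\le\sum_i\E D_{i,(a)}^2|\hat D_i|^{2k}\le2\lambda_a/s_*$ for $k\ge1$.

To bound the means, let $\mu$ be the sum of the laws of the $D_i$. Consider the analytic family of operators that send $w\in\mathbb C^d$ to the function $y\mapsto(\Lambda^{-z/2}w)\cdot y$. For $\Re z=0$ the norm into $L^\infty(\mu)$ is at most $1$. For $\Re z=1$ the norm into $L^2(\mu)$ is $\sqrt2$. The interpolation theorem of \citet{Ste56} at $z=\frac23$ gives
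\[
\int|w\cdot y|^3\mu(dy)\le2|\Lambda^{1/3}w|^3.
\]
On the support of $\mu\otimes\mu$ we have $|S^{-1}x\cdot y|\le1$. Using $2|x_{(a)}y_{(a)}|\le x_{(a)}^2+y_{(a)}^2$ and symmetry, we get for $k\ge3$
\[
|\E A_k|^2=\iint x_{(a)}y_{(a)}(S^{-1}x\cdot y)^k\,d\mu\,d\mu\le\iint x_{(a)}^2|S^{-1}x\cdot y|^3\,d\mu\,d\mu\le4\lambda_a\Psi.
\]
Since $\sum_{k\ge3}1/k!<\frac14$, inserting these bounds into \eqref{eq:chaos} proves \eqref{eq:score}.

\emph{Step 2: interpolation.} For $t\ge0$ put
\[
s_a(t)=\max\{1,\ \lambda_a^{1/3}t^2,\ t^3\},\qquad
Y_{(a)}(t)=\Big(\frac{\lambda_a}{\lambda_a+s_a(t)}\Big)^{1/2}\big(Z_{(a)}+\sqrt{s_a(t)}\,B_{(a)}\big).
\]
Then $\|Y_{(a)}(0)-Z_{(a)}\|_2^2=2\lambda_a\big(1-(1+1/\lambda_a)^{-1/2}\big)\le1$. Also $Y(t)\to\Lambda^{1/2}B$ in $L^2$ as $t\to\infty$. For almost every $t$,
\[
\dot Y_{(a)}=-\frac{\sqrt{\lambda_a}\,\dot s_a}{2(\lambda_a+s_a)^{3/2}}\big(Z_{(a)}-\lambda_as_a^{-1/2}B_{(a)}\big).
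\]
Our choice of $s_a$ gives $s_*\ge t^3$ and $\Psi\le t^{-6}$. By \eqref{eq:score},
\[
v_a(t):=\big\|\E[\dot Y_{(a)}(t)\mid Y(t)]\big\|_2\le\frac{\lambda_a\dot s_a}{2(\lambda_a+s_a)^{3/2}}\big(t^{-3/2}+t^{-3}\big).
\]
For $t\ge\max\{1,\lambda_a^{1/3}\}$ we have $s_a=t^3$ and $v_a\le3\lambda_at^{-4}$, whose integral over this range is at most $1$. If $\lambda_a>1$, there is also the range $[\lambda_a^{-1/6},\lambda_a^{1/3}]$, where $s_a=\lambda_a^{1/3}t^2$. There $v_a\le\lambda_a^{-1/6}(t^{-1/2}+t^{-2})$, whose integral is at most $3$. Elsewhere $\dot s_a=0$. Thus $\int_0^\infty v_a\,dt\le4$.

The laws of $Y(t)$ solve the continuity equation with velocity field $\E[\dot Y(t)\mid Y(t)=\cdot\,]$, which is square integrable on each interval $[0,R]$. By the superposition principle \citep[Thm.~8.2.1]{AGS08}, there is a random absolutely continuous integral curve of this field with the same one-time laws as $Y$. By Minkowski's inequality, its displacement in each coordinate has $L^2$ norm at most $4$. Hence $\W_2(Y(0),Y(R))\le4\sqrt d$. Letting $R\to\infty$ gives $\W_2(Z,G)\le5\sqrt d$, which is the claim for $M=\frac12$.
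\end{proof}

\begin{thebibliography}{99}

\bibitem[Ambrosio et al.(2008)]{AGS08}
L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Araki and Yamagami(1981)]{AY81}
H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81, 1981.

\bibitem[Bonis(2020)]{Bon20}
T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178, 2020.

\bibitem[Bonis(2024)]{Bon24}
T.~Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248, 2024.

\bibitem[Cerrai et al.(2026)]{CLNY26}
S.~Cerrai, Q.~Li, A.~Nair and J.~Yoon. Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces. arXiv:2604.10860, 2026.

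\bibitem[Eldan et al.(2020)]{EMZ20}
R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48, 2020.

\bibitem[Fang et al.(2026)]{FSWW26}
X.~Fang, Z.-Y.~Su, J.~Wang and X.~Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

\bibitem[Feng et al.(2018)]{FLL18}
Y.~Feng, L.~Li and J.-G.~Liu. Semigroups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. \emph{Commun. Math. Sci.}, 16, 2018.

\bibitem[Gess et al.(2024)]{GKK24}
B.~Gess, S.~Kassing and V.~Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Goldstein(2010)]{Gol10}
L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 38, 2010.

\bibitem[Hairer et al.(2015)]{HHJ15}
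M.~Hairer, M.~Hutzenthaler and A.~Jentzen. Loss of regularity for Kolmogorov equations. \emph{Ann. Probab.}, 43, 2015.

\bibitem[Hu et al.(2019)]{HLLL19}
W.~Hu, C.~J.~Li, L.~Li and J.-G.~Liu. On the diffusion approximation of nonconvex stochastic gradient descent. \emph{Ann. Math. Sci. Appl.}, 4, 2019.

\bibitem[Li et al.(2017)]{LTE17}
Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Li et al.(2019)]{LTE19}
Q.~Li, C.~Tai and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1811.01558.

\bibitem[Li et al.(2024)]{LSZH24}
X.~Li, Z.~Shen, L.~Zhang and N.~He. A Hessian-aware stochastic differential equation for modelling SGD. arXiv:2405.18373, 2024.

\bibitem[Seo(2026)]{Seo26}
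J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

\bibitem[Shardlow(2006)]{Sha06}
T.~Shardlow. Modified equations for stochastic differential equations. \emph{BIT Numer. Math.}, 46, 2006.

\bibitem[Stein(1956)]{Ste56}
E.~M.~Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.}, 83, 1956.

\bibitem[Zhai(2018)]{Zha18}
A.~Zhai. A high-dimensional CLT in $\W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170, 2018.

\end{thebibliography}

\end{document}
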